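# A Note on Properly Quasimonotone Bifunctions: the Bianchi–Pini Theorem by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bifunction that is lower semicontinuous and quasiconvex in its second variable, Bianchi and Pini characterized, in terms of proper quasimonotonicity, the solvability of the dual equilibrium problem on all nonempty compact convex subsets of the domain. We give a short, self-contained proof of their theorem. In its main step, the required point is a cluster point of a sequence of arithmetic means. The proof needs no fixed point or separation theorem. It also does without the norm, the distance functions and the minimization used in the elementary argument of Granas and Lassonde.

**Key words:** Dual equilibrium problem, Proper quasimonotonicity, Convex KKM maps, Klee–Berge theorem, Averaging

## Introduction

Let $K$ be a nonempty convex subset of a real topological vector space $X$, let $F:K\times K\to\mathbf R$, and put
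$$c=\sup_{x\in K}F(x,x).$$
Given a nonempty set $C\subseteq K$, the *dual equilibrium problem* on $C$ asks for a point $\overline y\in C$ such that
$$F(x,\overline y)\leqslant c\qquad\forall x\in C. \tag{DEP}$$
The choice $F(x,y)=\phi(y)-\phi(x)$ gives the minimization of $\phi$, and $F(x,y)=\langle T(x),y-x\rangle$ gives the Minty variational inequality for an operator $T$.

Suppose that $F$ is lower semicontinuous (lsc) and quasiconvex (qcx) in its second variable. Bianchi and Pini [3, Theorem 2.1] proved that DEP is solvable on every nonempty compact convex $C\subseteq K$ exactly when $F-c$ is properly quasimonotone. Their standing assumptions are that $X$ is Hausdorff and $K$ is compact; we shall need neither.

The difficult half of the theorem is the existence of solutions. In [3] it comes from a minimax inequality of KKM type (see [6]), and in [4, Proposition 3.1] the corresponding step comes from a fixed point theorem. Since the level sets of $F(x,\cdot)$ are convex, one can use instead the intersection theorem of Klee [10] and Berge [2], which has proofs by separation [1] and by metric arguments [11]. The simplest route known to us is the one written out by Lassonde [12, Theorem 1]. It combines a minimization of distances, due to Granas and Lassonde [7, 8], with John's argument [9] for the converse. For a further elementary treatment, [12] refers to Valentine [14, p. 76].

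In this note we simplify the existence half. The minimization is replaced by a recursion that adds one point at a time to a sum, and the only property required of these sums is purely algebraic. The remaining implications follow the known lines and are proved in full.

Section 1 recalls proper quasimonotonicity and restates it as a covering property. Section 2 contains the averaging argument, the proof of the theorem, and a comparison with [12].

## 1. Proper Quasimonotonicity as a Covering Property

Finite sets are always taken to be nonempty, and $\operatorname{co}$ denotes the convex hull.

DEFINITION 1.1. The bifunction $F-c$ is *properly quasimonotone* (*pqm*) if
$$\min_{x\in A}F(x,y)\leqslant c$$
whenever $A\subseteq K$ is finite and $y\in\operatorname{co}(A)$.

Written in this way, the condition also makes sense in the trivial case $c=+\infty$. It goes back to Zhou and Chen [15]. Its present name was introduced for operators by Daniilidis and Hadjisavvas [5], and carried over to bifunctions in [3].

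For $x\in K$, set
$$G(x)=\{y\in K:\ F(x,y)\leqslant c\}.$$
The solutions of DEP on $C$ form the set $C\cap\bigcap_{x\in C}G(x)$. Moreover, $F-c$ is pqm if and only if $G$ is a KKM map, that is,
$$\operatorname{co}(A)\subseteq\bigcup_{x\in A}G(x)\qquad\text{for every finite }A\subseteq K. \tag{1.1}$$

REMARK 1.1. If $F$ is lsc and qcx in the second variable, then every $G(x)$ is convex and closed in $K$. This is our only use of the two assumptions. Note also that the convex hull of a finite set is compact, being a continuous image of a standard simplex.

## 2. Dual equilibrium problems by averaging

The statement of the next lemma is the classical theorem of Klee and Berge [10, 2]. Our contribution is its proof.

LEMMA 2.1. *Let $C\subseteq X$ be compact and convex, and let $C=G_1\cup\dots\cup G_n$, where $n\geqslant2$ and every $G_i$ is convex and closed in $C$. Suppose that for each $j$ there is a point $z_j\in\bigcap_{i\ne j}G_i$. Then $\bigcap_{i=1}^nG_i\neq\emptyset$.*

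*Proof.* Start from $s_n=z_1+\dots+z_n$. Given $s_k$, a sum of $k$ points of $C$, choose $j$ with $s_k/k\in G_j$ and put $s_{k+1}=s_k+z_j$. Then, for all $i$ and all $k\geqslant n$,
$$s_k-z_i\ \text{ is a sum of } k-1 \text{ points of } G_i. \tag{2.1}$$
This is clear for $k=n$. It passes from $k$ to $k+1$ for $i\neq j$ because $z_j\in G_i$, and for $i=j$ because $s_{k+1}-z_j=s_k$ is the sum of $k$ copies of $s_k/k\in G_j$.

Let $y\in C$ be a cluster point of the sequence $(s_k/k)$. By continuity of the vector operations, $y$ is also a cluster point of
$$\frac{s_k-z_i}{k-1}=\frac{k}{k-1}\cdot\frac{s_k}{k}-\frac{z_i}{k-1}.$$
These points lie in $G_i$, by (2.1) and convexity. Since $G_i$ is closed in $C$, we get $y\in G_i$ for every $i$. ∎

We can now prove the theorem of Bianchi and Pini. The idea of the last implication is that of John [9] and of [3]. We carry it out on the coefficients of convex combinations, so that no fact about relative interiors or boundaries of polytopes is required.

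THEOREM 2.1 ([3, Theorem 2.1]). *Let $K$ be a nonempty convex subset of a real topological vector space, let $F:K\times K\to\mathbf R$ be lsc and qcx in the second variable, and let $c=\sup_{x\in K}F(x,x)$. The following are equivalent:*

*i) $F-c$ is pqm;*

*ii) $\operatorname{co}(A)\cap\bigcap_{x\in A}G(x)\neq\emptyset$ for every finite $A\subseteq K$;*

*iii) DEP is solvable on every nonempty compact convex $C\subseteq K$.*

*Proof.* i) $\Longrightarrow$ ii): let $A=\{x_1,\dots,x_n\}$ and argue by induction on $n$. For $n=1$, (1.1) gives $x_1\in G(x_1)$. For $n\geqslant 2$, put $C=\operatorname{co}(A)$ and $G_i=C\cap G(x_i)$. These sets cover $C$ by (1.1), and the induction hypothesis for $A\setminus\{x_j\}$ supplies a point $z_j\in\bigcap_{i\neq j}G_i$. By Remark 1.1, Lemma 2.1 applies and yields ii).

ii) $\Longrightarrow$ iii): the sets $C\cap G(x)$, $x\in C$, are closed in $C$. Any finitely many of them meet, by ii) and the convexity of $C$. As $C$ is compact, all of them meet.

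iii) $\Longrightarrow$ i): we prove (1.1) for $A=\{x_1,\dots,x_n\}$ by induction on $n$. Let $z=\sum_i\mu_ix_i$ solve DEP on $\operatorname{co}(A)$, so that $z\in G(x_i)$ for all $i$. This settles the case $n=1$. For $n\geqslant2$, take $y=\sum_i\lambda_ix_i\in\operatorname{co}(A)$, both sums being convex combinations. Let $t=\lambda_j/\mu_j$ be the least of the ratios $\lambda_i/\mu_i$ with $\mu_i>0$. Then
$$y=tz+\sum_{i\neq j}(\lambda_i-t\mu_i)\,x_i ,$$
and the coefficients are nonnegative with sum $1$. Hence $y\in[z,w]$ for some $w\in\operatorname{co}(A\setminus\{x_j\})$. By the induction hypothesis, $w\in G(x_i)$ for some $i$. This convex set also contains $z$, and therefore contains $y$. ∎

REMARK 2.1. Let us compare the proof of i) $\Longrightarrow$ ii) with that of Granas and Lassonde, as presented in [12]. We take from them the induction that produces the points $z_j$, and the idea of moving from a point of $G_j$ towards $z_j$. Once the $z_j$ are chosen, their proof

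a) passes to the finite-dimensional span of $A$ and equips it with a norm;

b) introduces the distances $d(\cdot,G_i)$ and uses their continuity and convexity;

c) takes a minimizer of $\max_i d(\cdot,G_i)$ on $\operatorname{co}(z_1,\dots,z_n)$;

d) supposes that the minimum is positive, and reaches a contradiction by a sufficiently small step towards some $z_j$.

In Lemma 2.1 these four steps are replaced by the observation (2.1) and one passage to a cluster point. The argument is direct, takes place in $X$ itself, and involves no auxiliary function and no estimate. The use of running means recalls Brown's fictitious play, studied by Robinson [13], though no result about it is needed. We are not aware of an earlier proof of the Klee–Berge theorem based on (2.1).

REMARK 2.2. The implication i) $\Longrightarrow$ ii) remains true without quasiconvexity, by [3, Proposition 2.1]. That statement is not part of Theorem 2.1 and is not reproved here, since Lemma 2.1 uses the convexity of the sets $G_i$.

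Finally, the level $c$ in iii) is the same for all subsets $C$, as it is in the proof given in [3]. The theorem would fail if $c$ were recomputed on each $C$.

COUNTEREXAMPLE: On $K=[0,2]$, let
$$F(x,y)=\begin{cases}(x-y)^2&\text{if }x<2,\\ 4&\text{if }x=2.\end{cases}$$
Each $F(x,\cdot)$ is continuous and convex. Here $c=4$ and $G(x)=K$ for all $x$, so i), ii) and iii) hold. On $C=[0,1]$, however, $\sup_{x\in C}F(x,x)=0$, and no $y$ satisfies both $F(0,y)\leqslant0$ and $F(1,y)\leqslant0$.
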